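# The complexity of the Unadjusted Langevin Algorithm over all step-size sequences in the weakly log-concave case

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Unadjusted Langevin Algorithm (ULA) for a target $\mu\propto e^{-U}$ on $\mathbb R^d$. The potential is convex, has a Lipschitz gradient, and satisfies the Kurdyka–Łojasiewicz type condition $\nabla^2U\succeq \mathfrak c\,U^{-r}I_d$. The initial law is Gaussian, $\min U=O(d)$ and $\|\arg\min U\|=O(\sqrt d)$. For $0<r<1$, Crespo (2024) reached relative entropy $\varepsilon$ in about $d^{1+2(1+r)^2}\varepsilon^{-1}$ iterations. We prove that $O(d^{r+1/2}\varepsilon^{-1/2})$ iterations suffice, for all $r\ge0$ and $\varepsilon\le1$, with explicit decreasing steps and no logarithmic factor. For $0\le r<1$, large $d$ and $e^{-c_0d}\le\varepsilon\le1$, we prove that this is optimal. A single smooth potential forces this many iterations for every deterministic sequence of positive steps, with no bound on their size. In the same range, a constant step loses a logarithmic factor.

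## 1 Introduction

**Motivation:** Many problems in Bayesian statistics require a sample from a density $\mu\propto e^{-U}$ when only $\nabla U$ is available. The simplest method is the Euler scheme for the Langevin diffusion,
$$\theta_k=\theta_{k-1}-h_k\nabla U(\theta_{k-1})+\sqrt{2h_k}\,\xi_k,\qquad k\ge1, \tag{1}$$
where $h_k>0$ and the $\xi_k$ are independent standard Gaussian vectors, independent of $\theta_0$. We write $t_k=h_1+\dots+h_k$ and let $m_k$ be the law of $\theta_k$. The error is the relative entropy
$$J_k=\operatorname{Ent}(m_k|\mu)=\int\log\frac{dm_k}{d\mu}\,dm_k .$$

**State of the art:** For well-conditioned strongly convex potentials, $J_N\le\varepsilon$ holds after about $d/\varepsilon$ iterations (Vempala and Wibisono, 2019). Altschuler and Chewi (2024) obtain $\sqrt{d/\varepsilon}$ under an additional assumption on third derivatives. Pedrotti and Whalley (2026) showed that in Wasserstein distance no such assumption is needed: if $\alpha I_d\preceq\nabla^2U\preceq LI_d$, about $(L/\alpha)\sqrt{d/\varepsilon}$ iterations give $\alpha W_2^2\le\varepsilon$. Without strong convexity, the known entropy bounds are much larger (Table 1).

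The lower bounds that we know for ULA come from Gaussian targets and a constant step. They leave open what varying steps can achieve. The question is natural, because steps far above the stability threshold $2/L$ accelerate gradient descent (Altschuler and Parrilo, 2025).

**Our framework:** We use the hypotheses of Crespo (2024), under which the curvature may vanish at infinity and a log-Sobolev inequality may fail. We keep the recursion (1) and optimise over its steps. Other algorithms can be faster (see Chen et al., 2026), and our optimality statements concern (1) only.

**Our contribution:** We determine the worst-case number of iterations on this class up to constants, for $0\le r<1$, large $d$ and $e^{-c_0d}\le\varepsilon\le1$. It is $d^{r+1/2}\varepsilon^{-1/2}$. The upper bound needs curvature only on one sublevel set of $U$, and holds for every $\varepsilon\le1$. The lower bound allows steps of any size in any order, chosen with full knowledge of the target.

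**Structure of the paper:** Section 2 gives the hypotheses, the two theorems and a comparison with earlier work. Section 3 deduces the upper bound from two propositions, which are proved in Section 4. Section 5 proves the lower bound. Appendix A contains elementary Gaussian estimates.

## 2 Assumptions and main results

### 2.1 Main assumptions on $U$

Throughout, $U$ is convex and $C^2$, has a minimiser $\theta^*$, and satisfies $\nabla^2U\preceq LI_d$. We write $U^*=U(\theta^*)$. The next three hypotheses are those of Crespo (2024), who also requires $r<1$ and a second bound on $\sigma$.

**Hypothesis $\mathcal H^r_{KL}(\mathfrak c,L)$:** $U^*>0$ and $\nabla^2U\succeq\mathfrak c\,U^{-r}I_d$ on $\mathbb R^d$, with $r\ge0$ and $\mathfrak c>0$.

**Hypothesis $\mathcal H_{\min}$:** $\|\theta^*\|\le B\sqrt d$ and $U^*\le Bd$, with $B$ independent of $d$.

**Hypothesis $\mathcal H_{m_0}$:** $m_0=\mathcal N(0,\sigma^2I_d)$ with $\sigma^2\le1/(2L)$.

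The upper bound uses a weaker condition, which allows $U$ to grow linearly at infinity.

**Hypothesis $\mathcal H_{loc}(\alpha,L)$:** $\nabla^2U\succeq\alpha I_d$ on $K=\{U\le U^*+200d\}$, with $\alpha>0$.

Under this condition we set $\kappa=L/\alpha$ and fix a finite number
$$M_0\ge\int\exp\big(\sqrt{\alpha/d}\,\|\theta-\theta^*\|\big)\,dm_0(\theta).$$
The first three hypotheses imply $\mathcal H_{loc}(\alpha,L)$ with $\alpha=\mathfrak c((B+200)d)^{-r}$. Since $\alpha\le L$, they also allow us to take $M_0$ depending only on $B$ and $L$.

### 2.2 Entropic convergence results

**Theorem 1.** *Assume $\mathcal H_{loc}(\alpha,L)$ and let $0<\varepsilon\le1$. The constants $c,C>0$ below are universal.*

*i) There is a non-increasing sequence of steps, depending only on $\alpha,L,M_0,d,\varepsilon$, such that $J_N\le\varepsilon$ with*
$$N\le C\kappa\sqrt{M_0d/\varepsilon}.$$

*ii) Let $R=\log(eM_0\kappa d/\varepsilon)$. The constant step $h=cL^{-1}\sqrt{\varepsilon/(M_0dR)}$ gives $J_N\le\varepsilon$ for all $N\ge C\kappa\sqrt{M_0d/\varepsilon}\,R^{3/2}$.*

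*In particular, under $\mathcal H^r_{KL}(\mathfrak c,L)$, $\mathcal H_{\min}$ and $\mathcal H_{m_0}$, these two costs are*
$$O\big(d^{r+1/2}\varepsilon^{-1/2}\big)\qquad\text{and}\qquad O\big(d^{r+1/2}\varepsilon^{-1/2}\log^{3/2}(ed/\varepsilon)\big),$$
*with constants depending only on $r,\mathfrak c,L,B$.*

**Theorem 2.** *Fix $0\le r<1$, $0<\mathfrak c\le L$ and $\sigma>0$, and let $m_0=\mathcal N(0,\sigma^2I_d)$. There is $c_0>0$ such that, for every sufficiently large $d$, some $C^\infty$ potential satisfying $\mathcal H^r_{KL}(\mathfrak c,L)$ and $\mathcal H_{\min}$ (with $B=1$) has the following property. For every $\varepsilon\in[e^{-c_0d},1]$ and all deterministic steps $h_1,\dots,h_N\in(0,\infty)$,*
$$J_N\le\varepsilon\quad\Longrightarrow\quad N\ge c_0\,d^{r+1/2}\varepsilon^{-1/2}.$$
*If the steps are all equal, then $J_N\le\varepsilon$ implies $N\ge c_0\,d^{r+1/2}\varepsilon^{-1/2}\log(d/\varepsilon)$.*

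Thus, in the range of Theorem 2, the decreasing steps of Theorem 1 are optimal, and in the worst case they beat every constant step. For constant steps alone, our two bounds differ by a factor $\sqrt{\log(d/\varepsilon)}$.

**State of the art comparison:** Table 1 lists the costs under the hypotheses of Section 2.1, without logarithmic factors. The first two rows use $W_2^2(m_0,\mu)=O(d^{1+r})$, which follows from Proposition 3 below.

| Reference | Iterations for entropy $\le\varepsilon$ |
|---|---|
| Altschuler and Chewi (2024), log-concave case | $d^{3+2r}\varepsilon^{-3}$ |
| Durmus, Majewski and Miasojedow (2019), averaged law | $d^{2+r}\varepsilon^{-2}$ |
| Erdogdu and Hosseinzadeh (2021), as evaluated by Crespo | $d^{3.5+2r(2+r)/(1+r)}\varepsilon^{-1}$ |
| Crespo (2024), $0<r<1$ | $d^{1+2(1+r)^2}\varepsilon^{-1}$ |
| Vempala and Wibisono (2019), $r=0$ only | $d\,\varepsilon^{-1}$ |
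| Theorems 1 and 2 | $d^{r+1/2}\varepsilon^{-1/2}$ |

*Table 1: Iteration cost of ULA.*

- Crespo's bound also contains a factor $\log^2A_d$. Here $A_d$ comes from a pointwise bound on $m_k$, and the estimate proved there is $\log A_d=O(d^{1/(1-r)})$. We need no such bound.
- The closest upper bound is that of Pedrotti and Whalley (2026), who found the rate $\kappa\sqrt{d/\varepsilon}$. Theorem 1 replaces global strong convexity by $\mathcal H_{loc}$, and part i) removes their logarithmic factor. It also bounds the entropy, which dominates $\alpha W_2^2/2$ in their setting. Their proof uses a Poisson equation, and ours uses a martingale coupling.
- The closest lower-bound construction we know is in Chen et al. (2026, Theorem 5.2). They couple oscillatory coordinates to a weakly confined one, for the Heun scheme with a constant step. Our target also transfers an error from fast to slow coordinates, and resembles the funnel of Neal (2003). The difficulty here is to control the sign of that error under arbitrary steps, which may send the chain arbitrarily far away.

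## 3 Proof of the upper bound

The first proposition brings the chain close to $\mu$ in Wasserstein distance. The second converts this into an entropy bound. In Sections 3 and 4, $C$ denotes a universal constant.

**Proposition 3.** *Assume $\mathcal H_{loc}(\alpha,L)$ and $h_k\le1/(2L)$ for all $k$. Set $E_0=1$ and $E_k=e^{-\alpha h_k/2}E_{k-1}+\alpha L^2h_k^3$. Then*
$$\alpha W_2^2(m_k,\mu)\le CM_0\,d\,E_k,\qquad k\ge0.$$

**Proposition 4.** *Let $m_0$ be any law with a finite second moment, and let $h_1,\dots,h_n\le1/(2L)$. With $\tau_k=h_k+\dots+h_n$,*
$$J_n\le\frac{W_2^2(m_0,\mu)}{t_n}+dL^2\sum_{k=1}^n\frac{h_k^3}{\tau_k}.$$

**Proof of Theorem 1.** Since $\alpha h\le1/2$, a block of equal steps $h$ with total duration $t$ takes $E$ to at most
$$e^{-\alpha t/2}E+3L^2h^2. \tag{2}$$

*Part i).* Put $\bar h_j=2^{-j}/(2L)$. For $j=0,\dots,I$, perform $\lceil8/(\alpha\bar h_j)\rceil$ steps of size $\bar h_j$. By (2) and induction, $E\le4^{-j}$ after block $j$, because $4e^{-4}+3/4\le1$.

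Then perform $n=\lceil2/(\alpha\bar h_I)\rceil$ further steps, of sizes $\bar h_I\,i/n$ for $i=n,n-1,\dots,1$. Linear decay of this kind is also used for last iterates in convex optimisation (Zamani and Glineur, 2023). This phase lasts at least $1/\alpha$, and it satisfies
$$\sum_k\frac{h_k^3}{\tau_k}=\frac{\bar h_I^2}{n^2}\sum_{i=1}^n\frac{2i^2}{i+1}\le\frac{\bar h_I^2}{n^2}\sum_{i=1}^n(2i-1)=\bar h_I^2 .$$
Apply Proposition 3 to the blocks and Proposition 4 to the last phase. This gives $J_N\le CM_0d\,4^{-I}$, while $N\le C\kappa2^I$. Take the smallest $I\ge0$ with $CM_0d\,4^{-I}\le\varepsilon$.

*Part ii).* Apply Proposition 4 to the last $n=\lceil1/(\alpha h)\rceil$ steps, and (2) to the preceding ones:
$$J_N\le CM_0d\big(e^{-\alpha(N-n)h/2}+L^2h^2\big)+dL^2h^2(1+\log n).$$
For the stated $h$ we have $1+\log n\le CR+\log(1/c)$. The terms in $h^2$ therefore total at most $\varepsilon/2$ when $c$ is small. The remaining term is at most $\varepsilon/2$ once $N\ge CR/(\alpha h)$. ∎

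## 4 A martingale coupling with the target

### 4.1 A reference process with exact marginals

Write $\varphi_s=\mathrm{id}-s\nabla U$. For $0\le s\le1/(2L)$, this map is a $C^1$ diffeomorphism and is 1-Lipschitz. We show that its effect on $\mu$ can be undone exactly by a diffusion without drift.

**Lemma 5.** *Let $h_k\le1/(2L)$. There are a Brownian motion $(B_t)$ and a process $(X_t)$, adapted to the same filtration, with $X_{t_k}\sim\mu$ for all $k\ge0$ and the following dynamics. Just after $t_{k-1}$, the process jumps to $\varphi_{h_k}(X_{t_{k-1}})$. On $(t_{k-1},t_k]$ it satisfies $dX_t=\sqrt2\,\Sigma_t\,dB_t$, where $\Sigma_t$ is symmetric and*
$$\tfrac12I_d\preceq\Sigma_t\preceq I_d,\qquad\|I_d-\Sigma_t\|_F^2\le dL^2(t_k-t)^2. \tag{3}$$

**Proof.** Let $\mu_s=(\varphi_s)_\#\mu$ and $A_s=(I_d-s\nabla^2U)\circ\varphi_s^{-1}$. For $f\in C_c^\infty$, integration by parts gives
$$\frac d{ds}\mu_s(f)=-\int\langle\nabla f\circ\varphi_s,\nabla U\rangle\,d\mu=-\int\operatorname{div}(\nabla f\circ\varphi_s)\,d\mu=-\mu_s\big(\operatorname{tr}(A_s\nabla^2f)\big).$$
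Hence $t\mapsto\mu_{h-t}$ solves the Fokker–Planck equation for the operator $\operatorname{tr}(A_{h-t}\nabla^2)$.

We use the superposition principle (Figalli, 2008, Theorem 2.6). It states that, for bounded Borel coefficients, a weakly continuous probability solution of a Fokker–Planck equation is the family of marginals of a solution of the associated martingale problem. Since $A_s$ is invertible, this solution satisfies $dX_t=\sqrt2A_{h-t}(X_t)^{1/2}dB_t$ for a Brownian motion $B$. It starts with law $(\varphi_h)_\#\mu$ and ends with law $\mu$.

Disintegrate these solutions with respect to their starting points and concatenate them. The bounds (3) follow from $(1-sL)I_d\preceq A_s\preceq I_d$ and $1-\sqrt{1-z}\le z$ on $[0,1]$. ∎

We may couple $Y_0\sim m_0$ with $X_0$ in any way and include it in the initial $\sigma$-field. Let $Y$ jump by the same maps $\varphi_{h_k}$, and let $dY_t=\sqrt2\,dB_t$ between jumps. Then $Y_{t_k}\sim m_k$. We write $e_t=X_t-Y_t$. The jumps do not increase $\|e_t\|$.

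### 4.2 Proof of Proposition 3

Following Hairer, Mattingly and Scheutzow (2011), we weight the distance by a Lyapunov function. Set $\ell^2=400d/\alpha$ and
$$\psi(\theta)=\sqrt{1+\|\theta-\theta^*\|^2/\ell^2},\qquad\Psi_t=e^{3\psi(X_t)+3\psi(Y_t)},\qquad G_t=\|e_t\|^2\Psi_t .$$
The convex set $K$ lies in the ball of radius $\ell$ around $\theta^*$, so $\psi\le\sqrt2$ on $K$. For $\theta\notin K$, convexity along the segment from $\theta^*$ gives
$$U(\theta)-U^*\ge200d\,\max\{1,\|\theta-\theta^*\|/\ell\}\ge200d\,\psi(\theta)/\sqrt2. \tag{4}$$

*Jumps.* Convexity and smoothness imply $\langle\nabla U,\theta-\theta^*\rangle\ge U-U^*+\|\nabla U\|^2/(2L)$. Therefore
$$\|\varphi_h(\theta)-\theta^*\|^2\le\|\theta-\theta^*\|^2-2h(U(\theta)-U^*).$$
By concavity of the square root and (4),
$$\psi(\varphi_h(\theta))\le\psi(\theta)-\frac{h(U(\theta)-U^*)}{\ell^2\psi(\theta)}\le\psi(\theta)-\frac{\alpha h}3\mathbf 1_{\theta\notin K}.$$
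If $X$ or $Y$ lies outside $K$, the jump multiplies $\Psi$ by at most $e^{-\alpha h}$. If both lie in $K$, it multiplies $\|e\|$ by at most $1-\alpha h$, and $\Psi\le e^{6\sqrt2}$. In all cases, the values after the jump satisfy
$$G_+\le e^{-\alpha h}G,\qquad\Psi_+\le e^{-\alpha h}\Psi+C\alpha h. \tag{5}$$

*Between jumps.* We have $\|\nabla\psi\|\le1/\ell$ and $0\preceq\nabla^2\psi\preceq I_d/\ell^2$. Thus $\log\Psi$ has drift at most $6d/\ell^2$ and quadratic variation rate at most $72/\ell^2$. The drift of $\Psi$ is then at most $42d\,\Psi/\ell^2\le\alpha\Psi/2$. Also,
$$d\|e\|^2=2\|\Sigma-I_d\|_F^2\,dt+2\sqrt2\,\langle(\Sigma-I_d)e,dB\rangle .$$
The covariation rate of $\|e\|^2$ and $\Psi$ is at most
$$24\,\Psi\|\Sigma-I_d\|_F\|e\|/\ell\le2\Psi\|\Sigma-I_d\|_F^2+72\,G/\ell^2 .$$
By (3), the drift of $G$ during step $k$ is therefore at most $\alpha G/2+4dL^2h_k^2\Psi$.

Take expectations, using localisation and Fatou's lemma, and combine with (5). We obtain $\sup_t\mathbb E\Psi_t\le C(1+\mathbb E\Psi_0)$, and then
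$$\mathbb EG_{t_k}\le e^{-\alpha h_k/2}\,\mathbb EG_{t_{k-1}}+C(1+\mathbb E\Psi_0)\,dL^2h_k^3. \tag{6}$$

*Initial values.* Take $X_0$ and $Y_0$ independent. For $0<u<1$, convexity gives $U(\theta^*+(1-u)(\theta-\theta^*))-U^*\le(1-u)(U(\theta)-U^*)$. A change of variables yields $\mu(e^{u(U-U^*)})\le(1-u)^{-d}$. By (4), $\psi\le\sqrt2\,(1+(U-U^*)/(200d))$ everywhere, so $\mu(e^{6\psi})\le C$. Moreover $m_0(e^{6\psi})\le e^6M_0$.

Hence $\mathbb E\Psi_0^2\le CM_0$. Since $\|e_0\|^2\le\ell^2\Psi_0$, we also have $\mathbb EG_0\le CM_0d/\alpha$. The proposition follows from (6) and $W_2^2(m_k,\mu)\le\mathbb EG_{t_k}$. ∎

### 4.3 Proof of Proposition 4

We use coupling by change of measure, with a drift that is singular at the final time. This method is due to Arnaudon, Thalmaier and Wang (2006), and to Wang (2011) for multiplicative noise. Altschuler and Chewi (2024) applied it to discretisation errors.

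Let $T=t_n$, and let $(X_0,Y_0)$ be an optimal coupling. Keep the jumps of $Y$, but replace its dynamics between jumps by
$$dY_t=\sqrt2\,dB_t+u_t\,dt,\qquad u_t=\frac{2e_t}{T-t},\qquad t<T.$$
This is a linear equation that can be solved pathwise. For large $j$, put $S_j=(T-1/j)\wedge\inf\{t:\|e_t\|\ge j\}$. Let $Y^j$ be the process whose drift is switched off from time $S_j$ onwards.

That drift is bounded. Girsanov's theorem gives a probability $\mathbb Q_j$, equal to $\mathbb P$ at time zero, under which
$$\widetilde B_t=B_t+\frac1{\sqrt2}\int_0^{t\wedge S_j}u_s\,ds$$
is a Brownian motion. Under $\mathbb Q_j$ we have $Y^j_T\sim m_n$, and
$$\operatorname{Ent}(\mathbb Q_j|\mathbb P)=\mathbb E_{\mathbb Q_j}\int_0^{S_j}\frac{\|e_t\|^2}{(T-t)^2}\,dt .$$

Before $S_j$ and between jumps, $de=\sqrt2(\Sigma-I_d)\,d\widetilde B-\Sigma u\,dt$. Since $\Sigma\succeq I_d/2$, the drift of $\|e_t\|^2/(T-t)$ is at most
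$$-\frac{\|e_t\|^2}{(T-t)^2}+\frac{2\|\Sigma_t-I_d\|_F^2}{T-t}.$$
During step $k$ we have $(t_k-t)/(T-t)\le h_k/\tau_k$. By (3), the second term integrates over that step to at most $dL^2h_k^3/\tau_k$. Let $H$ be the right-hand side of the proposition. The jumps do not increase $\|e\|$, so
$$\operatorname{Ent}(\mathbb Q_j|\mathbb P)\le H .$$

Under $\mathbb P$, the same calculation applies with $u$ in place of $\Sigma u$. It gives $\mathbb E[\|e_{S_j}\|^2/(T-S_j)]\le H$. Consequently $\mathbb P(S_j<T-1/j)\le HT/j^2$, and $e_{S_j}\to0$ in probability. After time $T-1/j$ there is no jump, and the remaining stochastic integral tends to zero. Thus $Y_T^j\to X_T\sim\mu$ in $\mathbb P$-probability.

By data processing, $\operatorname{Ent}(m_n|\operatorname{Law}_{\mathbb P}(Y^j_T))\le H$. Lower semicontinuity of relative entropy gives $J_n\le H$. ∎

## 5 Lower bound for arbitrary steps

We prove Theorem 2. Constants $c,C$ now depend on $r,\mathfrak c,L,\sigma$, and $d$ is large. A dilation of $\theta$ preserves the entropy and the form of (1), so we may assume $L=2$.

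Suppose that $J_N\le\varepsilon$, and put $\delta=\sqrt{\varepsilon/d}$. We may assume $N\le e^{c_0d}$, since otherwise both conclusions hold. Finitely many error terms below have the form $C(N+1)^2e^{-cd}$, and we call them *negligible*. For $c_0$ small enough, each is at most $\delta$.

### 5.1 The potential

Let $n=\lfloor d/3\rfloor$ if $r>0$, and $n=0$ if $r=0$. Write $\theta=(x,y,z)\in\mathbb R^n\times\mathbb R^n\times\mathbb R^{d-2n}$ and $a_0=\mathfrak c\,d^{-r}$. Set
$$U(\theta)=d+V(x,y)+\frac{a_0}2\|z-b\mathbf 1\|^2 .$$
The constant $b>0$ is chosen so that $\|\theta^*\|\le\sqrt d$ in the original coordinates. For $r=0$ there is no term $V$.

For $r>0$, put $q=\lceil1/(1-r)\rceil\ge2$ and $a=qa_0$. Then $a\to0$ and $an\to\infty$. Define
$$p=a\|x\|^2/n,\qquad v=\|y\|^2/n .$$
Fix a smooth non-decreasing function $g$ that equals the identity on $[0,4]$ and is constant on $[5,\infty)$. Fix $\chi\in C_c^\infty((0,5))$ equal to $1$ on $[1/2,4]$. For a small constant $\eta\in(0,0.01]$, let
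$$\omega(p)=\chi(p)(p^{-\eta}-1),\qquad V=\frac n2\big[p+(1+a)v+\omega(p)g(v)\big].$$

The function $\omega$ and its first two derivatives are $O(\eta)$. Also, $\omega$ and $g'$ vanish beyond $5$. In the coordinates $(\sqrt a\,x,y)$, the Hessian of $V$ therefore differs from the identity by $O(\eta+a)$ in operator norm. Choose $\eta$ so that this Hessian lies between $1/2$ and $2$. Then $a_0I_d\preceq\nabla^2U\preceq2I_d$ and $\min U=d$, so the hypotheses hold.

The gradients are $\nabla_xV=a\beta x$ and $\nabla_yV=\lambda y$, where
$$\beta=1+\omega'(p)g(v),\qquad\lambda=1+a+\omega(p)g'(v).$$
Put $\Lambda(p)=1+a+\omega(p)$. Decreasing $\eta$ if necessary, we have $\beta,\lambda,\Lambda\in[0.99,1.01]$. The construction gives two identities:
$$\lambda=\Lambda(p)\quad\text{if }v\le4,\qquad\beta p=p-\eta(\Lambda(p)-a)g(v)\quad\text{if }\tfrac12\le p\le4. \tag{7}$$

We will compare the means of the observable
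$$\Phi=p+\eta a v$$
under $\mu$ and under $m_N$. By (7), the fast relaxation of $v$ cancels in the drift of $\Phi$ on the typical set. The discretisation error of $v$ therefore accumulates in $\Phi$ over the slow time scale $1/a$.

### 5.2 The Gaussian coordinates provide a final time window

Set $\pi_k=\prod_{i=k+1}^N(1-a_0h_i)$. The vector $z_N$ is Gaussian with mean $(1-\pi_0)b\mathbf 1$ and covariance $sI$, where
$$a_0s-1=(a_0\sigma^2-1)\pi_0^2+\sum_{k=1}^N(a_0h_k\pi_k)^2 .$$
Its relative entropy is $\frac{d-2n}2\big(a_0b^2\pi_0^2+a_0s-1-\log(a_0s)\big)$, and this is at most $\varepsilon$. Thus $\pi_0^2\le C\delta^2/a_0$ and $|a_0s-1|\le C\delta$. Since $d\le\delta^{-2}$,
$$\pi_0^2+\sum_{k=1}^N(a_0h_k\pi_k)^2\le C\delta^{1-r}. \tag{8}$$

**Case $r=0$.** The identity $\sum_ka_0h_k\pi_k=1-\pi_0$, together with (8) and Cauchy–Schwarz, gives $N\ge c/\delta$. For equal steps $h$, the last summand in (8) shows that $h$ is small. The sum then equals $a_0h(1-\pi_0^2)/(2-a_0h)$, so $h\le C\delta$. Finally, $\pi_0^2\le C\delta$ gives $Nh\ge c\log(1/\delta)$. This proves the theorem for $r=0$.

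**Case $r>0$.** Let $j$ be the last index with $h_j>1/(4a)$, or $j=0$ if there is none. In either case, (8) gives $\pi_j^2\le C\delta^{1-r}$. All later steps are at most $1/(4a)$, so $\pi_j\ge e^{-2a_0(t_N-t_j)}$. Hence
$$t_N-t_j\ge c\,a^{-1}\log(1/\delta). \tag{9}$$

Let $k_0$ be the first index with $t_{k_0}\ge t_j+1/a$. Let $k_1$ be the first index with $t_{k_1}\ge t_{k_0}+1/a$. Then $t_{k_1}-t_j\le3/a$, so $k_1<N$ and $\pi_{k_1}\le C\pi_j$. For $k\ge k_1$ define $w_k=\prod_{i=k+1}^N(1-2ah_i)$. Bernoulli's inequality and $q(1-r)\ge1$ give
$$w_{k_1}\le\pi_{k_1}^{2q}\le C\delta,\qquad\sum_{k>k_1}2ah_kw_k=1-w_{k_1}. \tag{10}$$
We will use no information about the state of the chain at time $j$.

### 5.3 Small entropy bounds the mean of $\Phi$

Integration by parts gives $\mu(\beta p)=\mu(\lambda v)=1$. Thus $\mu(p)$ and $\mu(v)$ lie in $[0.99,1.02]$.

In the coordinates $(\sqrt a\,x,y)$, the target is $\frac12$-strongly log-concave. It therefore satisfies Gaussian concentration for Lipschitz functions, and Talagrand's inequality $W_2^2\le4\operatorname{Ent}$ (Bakry, Gentil and Ledoux, 2014). Apply concentration to $\sqrt p$ and $\sqrt v$. The set $\{1/2\le p\le4,\ v\le4\}$ has probability at least $1-Ce^{-cd}$, and $\mu(p^2+v^2)\le C$.

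On that set, (7) gives $\beta p+\eta\lambda v=\Phi$. By Cauchy–Schwarz, $|\mu(\Phi)-(1+\eta)|$ is negligible. The function $\sqrt{n\Phi}$ is 1-Lipschitz in these coordinates, so $\sqrt{m_N(\Phi)}\le\sqrt{\mu(\Phi)}+2\sqrt{\varepsilon/n}$. We conclude that
$$m_N(\Phi)\le1+\eta+C\delta. \tag{11}$$

### 5.4 The discretisation error accumulates in $\Phi$

We use the following estimates, proved in Appendix A. The notation $\mathbb E_{k-1}$ denotes conditional expectation given the past.

**Lemma 6.** *Let $\zeta_k=(1-s_kb_k)\zeta_{k-1}+\sqrt{2s_k}\,\xi_k$ in $\mathbb R^n$, with deterministic $s_k>0$ and predictable $b_k\in[0.99,1.01]$. Put*
$$u_k=\|\zeta_k\|^2/n,\qquad\hat u_k=\mathbb E_{k-1}u_k=(1-s_kb_k)^2u_{k-1}+2s_k,\qquad M_k=u_k-\hat u_k .$$

*a) $\mathbb P(u_k<0.99\,\hat u_k)\le e^{-cn}$.*

*b) If $u_{k-1}\ge4$, then $0.99\,\hat u_k\ge3/2$. If $u_{k-1}\ge0.95$ and $s_kb_k\ge1/2$, then $0.99\,\hat u_k\ge1.1$.*

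*c) If $u_{k-1}\le4$ and $s_k\le1$, then $\mathbb E_{k-1}e^{\gamma M_k}\le e^{C\gamma^2s_k/n}$ for $|\gamma|\le n/8$. In particular, $\mathbb E_{k-1}M_k^2\le Cs_k/n$.*

*d) For any initial law, $\mathbb P\big(u_k<0.98(1-e^{-2(s_1+\dots+s_k)})\big)\le e^{-cn}$.*

The lemma applies to $p_k$ with $(s_k,b_k)=(ah_k,\beta)$, and to $v_k$ with $(s_k,b_k)=(h_k,\lambda)$. Denote the corresponding increments by $M_k^p$ and $M_k^v$.

**Two comparison processes.** Within step $k$, write $h=h_k$ and $\Lambda=\Lambda(p_{k-1})$. Call the step *short* if $2h\Lambda\le1$, and *long* otherwise. Starting from $\bar v_{k_0}=0$, define
$$\bar v_k=\begin{cases}(1-2h\Lambda)\bar v_{k-1}+2h+h^2/4+M^v_k\mathbf 1_{\{v_{k-1}\le4\}}&\text{for a short step},\\ 1.1&\text{for a long step}.\end{cases}$$
Starting from $\bar p_{k_1}=0$, define
$$\bar p_k=(1-2ah)\bar p_{k-1}+2ah\big[1+\eta(\Lambda-a)\min\{\bar v_{k-1},\tfrac32\}\big]+\frac{a^2h^2}4+M_k^p\mathbf 1_{\{p_{k-1}\le4\}} .$$

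**Step 1: upper tails.** Let $Z$ be either $\bar v-1.1$ or $\bar p-1.1$. Short steps satisfy $h\le0.51$, and all steps considered satisfy $ah\le1/4$. The definitions therefore give
$$Z_k\le(1-\rho_k)Z_{k-1}+\widetilde M_k .$$
For $\bar v$, take $\rho_k=\min\{2h\Lambda,1\}$. For $\bar p$, take $\rho_k=2ah$. The term $\widetilde M_k$ is the martingale increment in the definition, which is zero for $\bar v$ at a long step.

By Lemma 6c), for $\gamma=cn$ with $c$ small,
$$\mathbb E_{k-1}e^{\gamma Z_k}\le e^{\gamma[(1-\rho_k)Z_{k-1}+\rho_k/10]}\le e^{\gamma Z_{k-1}}+e^{\gamma/10}.$$
Hence $\mathbb Ee^{\gamma Z_k}\le(N+1)e^{\gamma/10}$. It follows that $\mathbb E(\bar v_k-\frac32)^+$ and $\mathbb E(\bar p_k-\frac32)^+$ are negligible. So is the probability that either process ever exceeds $3/2$.

**Step 2: pathwise comparison.** Let $\mathcal G$ be the event on which both comparison processes stay at most $3/2$ and, for all $k_0\le k\le N$,
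$$p_k\ge\tfrac12,\qquad v_k\ge0.95,\qquad p_k\ge0.99\,\hat p_k,\qquad v_k\ge0.99\,\hat v_k .$$
Since $t_{k_0}\ge1/a$, Step 1 and Lemma 6a), d) show that $\mathbb P(\mathcal G^c)$ is negligible. We prove by induction that $\bar v_k\le v_k$ and $\bar p_k\le p_k$ on $\mathcal G$.

- If $v_{k-1}>4$, Lemma 6b) gives $v_k\ge3/2\ge\bar v_k$.
- If $v_{k-1}\le4$ and the step is long, then $\lambda=\Lambda$, and Lemma 6b) gives $v_k\ge1.1=\bar v_k$.
- If $v_{k-1}\le4$ and the step is short, then
$$v_k=(1-2h\Lambda)v_{k-1}+2h+h^2\Lambda^2v_{k-1}+M^v_k\ge\bar v_k .$$
- If $p_{k-1}>4$, Lemma 6b) gives $p_k\ge3/2\ge\bar p_k$.
- If $p_{k-1}\le4$, then (7) and $g(v_{k-1})\ge\min\{v_{k-1},4\}$ give
$$p_k=(1-2ah)p_{k-1}+2ah\big[1+\eta(\Lambda-a)g(v_{k-1})\big]+a^2h^2\beta^2p_{k-1}+M_k^p\ge\bar p_k .$$

Put $\bar\Phi=\bar p+\eta a\bar v$. Since $\Phi\ge0$, Steps 1 and 2 imply
$$m_N(\Phi)\ge\mathbb E[\bar\Phi_N\mathbf 1_{\mathcal G}]\ge\mathbb E\bar\Phi_N-C\delta. \tag{12}$$

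**Step 3: the lag of the fast variable.** A long step can decrease $\bar\Phi$ when $\bar v$ is below its equilibrium value $1/\Lambda$. We therefore estimate $D_k=1/\Lambda(p_k)-\bar v_k$.

After a long step, $D_k<0$. After a short step,
$$D_k=(1-2h\Lambda)D_{k-1}-h^2/4-M^v_k\mathbf 1_{\{v_{k-1}\le4\}}+F(x_k)-F(x_{k-1}),$$
where $F(x)=1/\Lambda(a\|x\|^2/n)$. This function satisfies
$$\|x\|\,\|\nabla F(x)\|\le C,\qquad|\Delta F|\le Ca,\qquad\|\nabla F\|^2\le Ca/n .$$
So $F(x_k)-F(x_{k-1})$ has conditional mean $O(ah)$. By the Gaussian Poincaré inequality, its conditional variance is $O(ah/n)$.

For a centred variable $W$ and a constant $m$, we have $\mathbb E((m+W)^+)^2\le(m^+)^2+\mathbb EW^2$. At a short step, this and convexity of the square give
$$\mathbb E_{k-1}(D_k^+)^2\le\big((1-2h\Lambda)D_{k-1}^++Cah\big)^2+Ch/n\le(1-h)(D_{k-1}^+)^2+Ch(a^2+1/n).$$
Iterating, and using $D_k^+=0$ at long steps, we get
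$$\mathbb E(D_k^+)^2\le Ce^{-(t_k-t_{k_0})}+C(a^2+1/n).$$
Since $a\to0$ and $an\to\infty$, it follows that, uniformly in $k\ge k_1$,
$$\mathbb ED_k^+\le C(a+n^{-1/2})=o(\sqrt a). \tag{13}$$
In particular, $\mathbb E\bar\Phi_{k_1}=\eta a\,\mathbb E\bar v_{k_1}\ge0$.

**Step 4: every step contributes a positive error.** Define $\Gamma_k$ by
$$\mathbb E_{k-1}\bar v_k=\bar v_{k-1}+2h(1-\Lambda\bar v_{k-1})+\Gamma_k .$$
At a short step, $\Gamma_k=h^2/4$. At a long step,
$$\Gamma_k=1.1-1/\Lambda-(2h\Lambda-1)D_{k-1}\ge0.08-3hD_{k-1}^+ .$$
When we form $\bar\Phi$, the terms in $\Lambda\bar v_{k-1}$ cancel. For $k>k_1$,
$$\mathbb E_{k-1}\bar\Phi_k=(1-2ah)\bar\Phi_{k-1}+2ah(1+\eta)+\frac{a^2h^2}4+\eta a\Gamma_k-2ah\,\eta(\Lambda-a)(\bar v_{k-1}-\tfrac32)^+ .$$

If $h<0.49$, the step is short and $\eta a\Gamma_k=\eta ah^2/4$. If $h\ge0.49$, then $\Gamma_k\ge0.06-3hD_{k-1}^+$ for both kinds of step. In that case, (13) and the arithmetic–geometric mean inequality give
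$$\frac{a^2h^2}4+\eta a\,\mathbb E\Gamma_k\ge\frac{a^2h^2}4+0.06\,\eta a-o(a^{3/2})\,h\ge c\,a^{3/2}h .$$
Using Step 1 for the truncation term, we obtain in all cases
$$\mathbb E\bar\Phi_k\ge(1-2ah_k)\,\mathbb E\bar\Phi_{k-1}+2ah_k(1+\eta-\delta)+c\,ah_k\min\{h_k,\sqrt a\}. \tag{14}$$

### 5.5 End of the proof of Theorem 2

Iterate (14) from $k_1$ to $N$, and use (10), (11) and (12). This gives
$$\sum_{k>k_1}a\,w_kh_k\min\{h_k,\sqrt a\}\le C\delta. \tag{15}$$

By (10), $\sum_{k>k_1}aw_kh_k\ge1/4$. By (15), the steps with $h_k\ge\sqrt a$ contribute at most $C\delta/\sqrt a\le Cd^{(r-1)/2}=o(1)$ to this sum. The set $\mathcal S=\{k>k_1:h_k<\sqrt a\}$ therefore satisfies $\sum_{\mathcal S}w_kh_k\ge1/(8a)$. Since $0\le w_k\le1$, Cauchy–Schwarz gives
$$C\delta\ge a\sum_{\mathcal S}(w_kh_k)^2\ge\frac1{64\,aN}.$$
Hence $N\ge c/(a\delta)$, which is of order $d^{r+1/2}\varepsilon^{-1/2}$.

If all steps equal $h$, then (15) gives $\min\{h,\sqrt a\}\le C\delta$, and so $h\le C\delta$. By (9),
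$$N\ge\frac{c\log(1/\delta)}{a\delta}.$$
Since $\log(1/\delta)=\frac12\log(d/\varepsilon)$, this is the second claim. ∎

## A Proof of Lemma 6

We drop the index $k$ from $s_k$ and $b_k$.

a) By rotation invariance, $u_k$ is conditionally distributed as the average of $n$ independent copies of $W^2$. Here $W$ is a real Gaussian variable with $\mathbb EW^2=\hat u_k$ and $\mathbb EW^4\le3\hat u_k^2$. For $\gamma\ge0$,
$$\mathbb Ee^{-\gamma W^2}\le\exp\big(-\gamma\hat u_k+\tfrac32\gamma^2\hat u_k^2\big).$$
Chernoff's bound gives the claim.

b) With $w=sb$ and $A=bu_{k-1}-1$, we have
$$b\hat u_k-1=(1-w)^2A+w^2. \tag{16}$$
If $u_{k-1}\ge4$, then $A\ge2.96$, and (16) is at least $A/(1+A)\ge0.74$. If $u_{k-1}\ge0.95$ and $w\ge1/2$, then $A\ge-0.06$ and $(1-w)^2\le w^2$. In that case (16) is at least $0.235$. Both claims follow from $b\le1.01$.

c) We have
$$M_k=\frac{2\sqrt{2s}\,(1-sb)}n\langle\zeta_{k-1},\xi_k\rangle+\frac{2s}n\big(\|\xi_k\|^2-n\big).$$
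For a standard real Gaussian $\xi$ and $|\beta'|\le1/4$, we have $\mathbb Ee^{\alpha'\xi+\beta'(\xi^2-1)}\le e^{\alpha'^2+2\beta'^2}$. Apply this to each coordinate.

d) Define $\varsigma_0=0$ and $\varsigma_k=(1-1.01s_k)_+^2\,\varsigma_{k-1}+2s_k$. For $\gamma\ge0$,
$$\mathbb E_{k-1}e^{-\gamma\|\zeta_k\|^2}=(1+4\gamma s)^{-n/2}\exp\Big(-\frac{\gamma(1-sb)^2\|\zeta_{k-1}\|^2}{1+4\gamma s}\Big).$$
Since $|1-sb|\ge(1-1.01s)_+$, induction gives $\mathbb Ee^{-\gamma\|\zeta_k\|^2}\le(1+2\gamma\varsigma_k)^{-n/2}$ for all $\gamma\ge0$. Chernoff's bound with $2\gamma\varsigma_k=0.01$ yields $\mathbb P(u_k<0.99\,\varsigma_k)\le e^{-cn}$.

If $1.01s_k\ge1$, then $1.01\varsigma_k\ge1$. Otherwise, the identity (16) applies to $\varsigma_k$ with $b=1.01$. In both cases,
$$(1-1.01\varsigma_k)^+\le e^{-2s_k}(1-1.01\varsigma_{k-1})^+ .$$
Iterating and using $0.99/1.01\ge0.98$ proves d). ∎

## References

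- J. M. Altschuler and S. Chewi (2024). Shifted composition III: local error framework for KL divergence. arXiv:2412.17997.
- J. M. Altschuler and P. A. Parrilo (2025). Acceleration by stepsize hedging: silver stepsize schedule for smooth convex optimization. *Math. Program.*
- M. Arnaudon, A. Thalmaier and F.-Y. Wang (2006). Harnack inequality and heat kernel estimates on manifolds with curvature unbounded below. *Bull. Sci. Math.* 130.
- D. Bakry, I. Gentil and M. Ledoux (2014). *Analysis and Geometry of Markov Diffusion Operators.* Springer.
- F. Chen, S. Chewi, J. Lu and M. S. Zhang (2026). Sharp dimensional analysis of midpoint methods for Langevin sampling. arXiv:2610.06308.
- M. Crespo (2024). Discretisation of Langevin diffusion in the weak log-concave case. TSE Working Paper 24-1506.
- A. Durmus, S. Majewski and B. Miasojedow (2019). Analysis of Langevin Monte Carlo via convex optimization. *J. Mach. Learn. Res.* 20.
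- M. A. Erdogdu and R. Hosseinzadeh (2021). On the convergence of Langevin Monte Carlo: the interplay between tail growth and smoothness. *COLT*.
- A. Figalli (2008). Existence and uniqueness of martingale solutions for SDEs with rough or degenerate coefficients. *J. Funct. Anal.* 254.
- M. Hairer, J. C. Mattingly and M. Scheutzow (2011). Asymptotic coupling and a general form of Harris' theorem with applications to stochastic delay equations. *Probab. Theory Related Fields* 149.
- R. M. Neal (2003). Slice sampling. *Ann. Statist.* 31.
- F. Pedrotti and P. A. Whalley (2026). Wasserstein mixing time of the unadjusted Langevin algorithm. arXiv:2608.02430.
- S. Vempala and A. Wibisono (2019). Rapid convergence of the unadjusted Langevin algorithm: isoperimetry suffices. *NeurIPS*.
- F.-Y. Wang (2011). Harnack inequality for SDE with multiplicative noise and extension to Neumann semigroup on nonconvex manifolds. *Ann. Probab.* 39.
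- M. Zamani and F. Glineur (2023). Exact convergence rate of the last iterate in subgradient methods. arXiv preprint.
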